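# A Short Proof of the Projection Bound for Routing with Path Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bi, Tan and Tang gave a linear relaxation of throughput maximization in a network with $L$ links where each user may use at most $W$ paths. Their main theorem bounds the throughput lost at a vertex of the relaxation when each user keeps only its $W$ largest rates. We prove this theorem for all $L$ and $W$ in two short paragraphs, with no auxiliary lemma. By perturbing only the users who exceed the path limit, we avoid the analysis of dependent constraints and bottleneck links in the original proof. We also give a self-contained proof of the almost sure guarantee for their distributed algorithm, with a smaller error term.**

## I. Introduction

Splitting traffic over many paths can raise the throughput of a network, but every extra path adds protocol overhead. A natural compromise is to allow each user at most $W$ paths. The resulting optimization problem is nonconvex. A common remedy is to solve a convex relaxation and then discard all but the $W$ largest rates of each user, and one needs to know how much throughput this projection can lose.

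For single-path routing, the authors in [2] showed that optimal multipath routing needs at most $L$ more paths than single-path routing, where $L$ is the number of links, and proposed projecting a vertex solution. Bi, Tan and Tang [1] treated general $W$ with a tighter relaxation. Their main result [1, Theorem 5] bounds the loss at every vertex in terms of $L$, $W$ and the largest link capacity. From it they derived a guarantee for a randomized distributed algorithm [1, Theorem 9]. For $W=1$, the authors in [3, Sec. 5.1] recovered the corresponding duality gap estimate from a refined Shapley–Folkman lemma. For general $W$, the proof in [1] is the simplest earlier one that we know.

That proof rests on a lemma [1, Lemma 4] which counts the independent active constraints of the whole relaxation. The lemma distinguishes users with fewer than, exactly, and more than $W$ positive rates. The middle case is the delicate one, since it requires showing that certain active constraints depend linearly on others. Yet users in the first two cases lose nothing in the projection. This suggests leaving them out of the argument altogether.

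Doing so leads to two contributions:

- We prove [1, Theorem 5] directly from one homogeneous linear system, with no case analysis and no independence check. The same system gives a loss of at most $WL/(4W-2)$ times the largest capacity, which for $W\ge2$ improves the closed-form estimate in [1].
- We remove the other use of that lemma, in the proof of [1, Theorem 9]. A one-line comparison replaces it and reduces the factor $L/W+L$ in the randomization error to $L$.

The tools are classical. Moving a point along a null vector is the standard argument for basic solutions of linear programs and for the Shapley–Folkman lemma; see [4, Lemma 4] for a recent instance. The averaging estimate that ends our main proof is the one in [1]. The simplification lies in which coordinates are allowed to move.

Sections II and III set up the model and the relaxation. Section IV proves the main theorem, and Section V treats the algorithm. Section VI gives an extremal example, and Section VII concludes.

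## II. Model and Notation

We use the model of [1]. There are $L$ links with positive finite capacities $c=(c_1,\dots,c_L)^T$, and $N$ users. User $i$ has $K^i$ paths, each containing at least one link, and sends at rate $x^i_k$ on path $k$. The vector $x^i$ lists the rates of user $i$, and $x$ lists the rates of all users. The routing matrix $R$ has entry $R^i_{lk}=1$ if path $k$ of user $i$ contains link $l$, and $0$ otherwise. Thus $Rx$ is the vector of link loads.

We write $\|u\|_0$ for the number of nonzero entries of $u$, and $\|u\|_1$, $\|u\|_2$, $\|u\|_\infty$ for the usual norms. For a positive integer $W$, the *sparse routing* problem with the throughput objective is

$$
\begin{aligned}
\max\quad & \|x\|_1\\
\text{s.t.}\quad & Rx\le c,\quad x\ge 0,\\
& \|x^i\|_0\le W,\quad i=1,\dots,N.
\end{aligned}
\tag{1}
$$

Its optimal value is denoted by $opt_S$.

## III. Convex Relaxation

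Let $\hat c^i_k$ be the smallest capacity on path $k$ of user $i$, and define the polytopes

$$
Q=\Big\{x\ge0:\ \sum_{k=1}^{K^i}\frac{x^i_k}{\hat c^i_k}\le W\ \text{ for all } i\Big\},
\qquad
P=\{x\in Q:\ Rx\le c\}.
$$

The relaxation in [1, problem (9)] maximizes $\|x\|_1$ over $P$. Every feasible point of (1) lies in $P$, because it satisfies $x^i_k\le\hat c^i_k$ and has at most $W$ positive rates per user.

A *vertex* of $P$ is a point of $P$ that is not the midpoint of two distinct points of $P$. The *projection* of $x\in P$ keeps the $W$ largest rates of each user, with ties broken arbitrarily, and sets any other rates to zero. It is feasible for (1). Its loss will be bounded using

$$
\Psi(L,W)=\max_{n=0,\dots,\lfloor L/W\rfloor}\left(n-\frac{Wn^2}{n+L}\right)W .
$$

In [1] the range starts at $n=1$. Including $n=0$ changes nothing when $L\ge W$, and gives $\Psi=0$ when $L<W$.

## IV. Throughput Maximization

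*Theorem 1 ([1, Theorem 5]):* If $x$ is a vertex of $P$ and $y$ is its projection, then

$$
\|x\|_1-\|y\|_1\le\Psi(L,W)\,\|c\|_\infty .
$$

*Proof:* Put $G^i=\|x^i\|_0$, $\mathcal S=\{i: G^i>W\}$ and $n=|\mathcal S|$. Only users in $\mathcal S$ lose throughput, so assume $n\ge1$. If these users had more than $n+L$ positive rates in total, the $n+L$ homogeneous equations

$$
Rh=0,\qquad \sum_{k=1}^{K^i}\frac{h^i_k}{\hat c^i_k}=0\quad(i\in\mathcal S)
\tag{2}
$$

would have a solution $h\ne0$ supported on those rates. Both $x+\varepsilon h$ and $x-\varepsilon h$ would then lie in $P$ for small $\varepsilon>0$, which is impossible at a vertex. Hence

$$
(W+1)n\le\sum_{i\in\mathcal S}G^i\le n+L,
\tag{3}
$$

and in particular $n\le L/W$.

A user $i\in\mathcal S$ sends at most $W\|c\|_\infty$, since $x\in Q$ and $\hat c^i_k\le\|c\|_\infty$. The $W$ largest of its $G^i$ positive rates carry at least the fraction $W/G^i$ of what it sends. Therefore

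$$
\|x\|_1-\|y\|_1
\le W\|c\|_\infty\sum_{i\in\mathcal S}\left(1-\frac{W}{G^i}\right)
\le W\|c\|_\infty\left(n-\frac{Wn^2}{n+L}\right),
\tag{4}
$$

where the last step uses (3) and the convexity of $G\mapsto1/G$. Since $n\le L/W$, the right side is at most $\Psi(L,W)\|c\|_\infty$. ∎

Applying the theorem to a vertex that maximizes $\|x\|_1$ over $P$ shows that the value of the relaxation exceeds $opt_S$ by at most $\Psi(L,W)\|c\|_\infty$.

*Remark 1:* A user with exactly $W$ positive rates may satisfy its constraint in $Q$ with equality. To exclude this constraint from the count, the proof in [1] shows that each of the user's flows fills a bottleneck link, and deduces that the constraint is a linear combination of active capacity and nonnegativity constraints. Here $h$ vanishes on such a user, so the question does not arise. Indeed, the proof above is valid for any real matrix $R$ with $L$ rows and any weights $\hat c^i_k\in(0,\|c\|_\infty]$.

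The system (2) also gives a closed-form bound, without the convexity step or the maximization over $n$. Call link $l$ *saturated* if $(Rx)_l=c_l$.

*Proposition 2:* If $x$ is a vertex of $P$ with $L_0$ saturated links and $y$ is its projection, then

$$
\|x\|_1-\|y\|_1\le\frac{W}{4W-2}\,L_0\,\|c\|_\infty .
$$

*Proof:* In (2) it suffices to impose $(Rh)_l=0$ on the saturated links, since the other links remain feasible for small $\varepsilon$. Thus $\sum_{i\in\mathcal S}(G^i-1)\le L_0$. For every positive integer $G$,

$$
\frac{G-1}{4W-2}-\left(1-\frac WG\right)=\frac{(G-2W)(G-2W+1)}{(4W-2)G}\ge0,
$$

because the numerator is a product of consecutive integers. Substituting into the first inequality of (4) gives the claim. ∎

*Remark 2:* For $W\ge2$, Theorem 5 and Proposition 6 of [1] bound the loss by $L\|c\|_\infty$ times

$$
(\sqrt W-\sqrt{W-1})^2\,W=\frac{W}{2W-1+2\sqrt{W(W-1)}}>\frac{W}{4W-2}.
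$$

Proposition 2 therefore improves that estimate. It does not supersede Theorem 1, which can be stronger when $L$ is small.

## V. Distributed Dual Algorithm

We now turn to [1, Theorem 9], beginning with the algorithm it concerns.

*Algorithm 1 ([1]):* Fix $b>0$ and $\alpha>0$. Draw the numbers $\tau^i_k$ independently and uniformly from $[0,b]$, and set $p^{(0)}=0\in\mathbb R^L$. For $t=1,2,\dots$:

1. Each user $i$ computes $d^i_k=\tau^i_k+\sum_l R^i_{lk}p^{(t-1)}_l$ and picks a path $k$ maximizing $(1-d^i_k)\hat c^i_k$. It assigns rate $W\hat c^i_k$ to this path if $d^i_k<1$. All remaining rates are zero. Call the resulting allocation $x^{(t)}$.
2. The link prices and the average rates become

$$
p^{(t)}=\Big(p^{(t-1)}-\frac{\alpha}{t}\big(c-Rx^{(t)}\big)\Big)_+,
\qquad
\bar x^{(t)}=\frac1t\sum_{s=1}^t x^{(s)},
$$

where $(\cdot)_+$ is the componentwise positive part.

Define

$$
f(x)=\sum_{i,k}(1-\tau^i_k)x^i_k,\qquad
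\mathcal L(x,p)=f(x)+p^T(c-Rx),\qquad
D(p)=\max_{x\in Q}\mathcal L(x,p).
$$

The set $Q$ is a product of simplices, one per user, and step 1 picks a best vertex of each. Hence $\mathcal L(x^{(t)},p^{(t-1)})=D(p^{(t-1)})$.

The next lemma is a known property of the subgradient method, which [1] quotes from [5]; see also [6]. We include a proof along standard lines so that nothing is left to citation.

*Lemma 3:* For any fixed $\tau$, every limit point of $\{\bar x^{(t)}\}$ maximizes $f$ over $P$.

*Proof:* Let $M=\max_{x\in Q}\|c-Rx\|_2^2$. Given $q\ge0$, put $a_t=\|p^{(t)}-q\|_2^2$. Taking positive parts does not increase the distance to $q$, so expanding the square gives

$$
\frac{2\alpha}{t}\Big(D(p^{(t-1)})-\mathcal L(x^{(t)},q)\Big)\le a_{t-1}-a_t+\frac{\alpha^2M}{t^2}.
\tag{5}
$$

We first show that the prices converge. The function $D$ is continuous and $D(p)\ge p^Tc$, so it attains a minimum $D^*$ on $p\ge0$. If $q$ is any minimizer, the left side of (5) is at least $(2\alpha/t)(D(p^{(t-1)})-D^*)\ge0$. Then $a_t+\alpha^2M\sum_{s>t}s^{-2}$ is nonincreasing, so $a_t$ converges and the prices are bounded. Summing (5) also gives

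$$
\sum_{t\ge1}\frac{D(p^{(t-1)})-D^*}{t}<\infty .
$$

Since $\sum 1/t$ diverges, some subsequence of the prices converges to a minimizer. With this minimizer as $q$, the limit of $a_t$ is zero, so the whole sequence of prices converges.

Now let $q\ge0$ be arbitrary. Then $a_t$ converges because the prices do. The value $f^*=\max_{x\in P}f(x)$ satisfies $f^*\le D(p)$ for all $p\ge0$. Multiplying (5) by $t/(2\alpha T)$ and summing over $t\le T$ yields

$$
f^*-\mathcal L(\bar x^{(T)},q)\le\frac1{2\alpha}\left(\frac1T\sum_{t=0}^{T-1}a_t-a_T\right)+\frac{\alpha M}{2T}\sum_{t=1}^T\frac1t .
$$

The right side tends to zero. Every limit point $z$ thus lies in $Q$ and satisfies $f(z)+q^T(c-Rz)\ge f^*$ for all $q\ge0$. Letting one coordinate of $q$ at a time tend to infinity shows that $Rz\le c$, and taking $q=0$ gives $f(z)\ge f^*$. ∎

*Theorem 4:* With probability 1, the averages $\bar x^{(t)}$ in Algorithm 1 converge to a vertex $\hat z$ of $P$, and the projection $\hat y$ of $\hat z$ satisfies

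$$
opt_S-\|\hat y\|_1\le\Psi(L,W)\|c\|_\infty+bL\|c\|_\infty .
$$

*Proof:* For distinct vertices $v,v'$ of $P$, the equation $f(v)=f(v')$ confines $\tau$ to a hyperplane. There are finitely many such pairs, so with probability 1 the function $f$ has a unique maximizer $\hat z$ on $P$, which is a vertex. The averages lie in the compact set $Q$, so they converge to $\hat z$ by Lemma 3.

Let $x^*$ be optimal for (1). Since $x^*\in P$ and $0\le\tau^i_k\le b$,

$$
\|\hat z\|_1\ge f(\hat z)\ge f(x^*)\ge(1-b)\,opt_S .
\tag{6}
$$

Every path contains a link, so $opt_S\le\|Rx^*\|_1\le L\|c\|_\infty$. Hence $opt_S-\|\hat z\|_1\le bL\|c\|_\infty$. Adding the bound of Theorem 1 for $\hat z$ completes the proof. ∎

*Remark 3:* Theorem 4 implies [1, Theorem 9], in which the last term is $b(L/W+L)\|c\|_\infty$. That term comes from counting the positive rates at an optimal vertex [1, Lemma 8]. The comparison (6) makes this count unnecessary.

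## VI. An Extremal Example

We show that equality can hold in Proposition 2 for every $W\ge2$. Let $m=2W-1$, and take unit-capacity links $e_1,\dots,e_m$ with disjoint endpoints. A single user has paths $0,1,\dots,m$. Path $0$ traverses all these links in order, while path $j\ge1$ traverses only $e_j$ among them. Complete the paths from source to destination with further unit-capacity links, each belonging to just one path.

Set all $2W$ rates equal to $1/2$. This point lies in $P$, saturates exactly $e_1,\dots,e_m$, and has the active constraints

$$
x_0+x_j=1\quad(j=1,\dots,m),\qquad \sum_{k=0}^m x_k=W .
$$

These equations force $(2W-2)x_0=W-1$, so their solution is unique and the point is a vertex. Its projection loses

$$
\frac W2=\frac{W}{4W-2}\,m .
$$

Thus the coefficient of $L_0$ in Proposition 2 cannot be lowered for $W\ge2$. The example concerns the projection loss per saturated link. It does not give a lower bound on the relaxation gap.

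## VII. Conclusion

The projection bound of Bi, Tan and Tang follows from comparing unknowns with equations for the users who exceed the path limit, and then averaging. No information about the other users or about dependencies among active constraints is needed. The guarantee for their distributed algorithm also follows without such information, and with a smaller randomization error.
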